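# Hidden Gaussian Complexity Determines the High-Probability Regret of Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial linear bandits on an arbitrary finite action set $\mathcal X\subset\mathbb R^d$ whose loss functions include the constants. This covers $K$-armed bandits, $m$-sets, matroid bases, perfect matchings and paths. Against adaptive non-anticipating adversaries, the regret relative to the best action in hindsight can be kept at $O(\sqrt{dT\log(|\mathcal X|/\delta)})$ with probability $1-\delta$. Bacchiocchi, Cesari and Colomboni recently proved that this is optimal for $m$-sets. We determine the optimal rate for every such action set, in terms of a geometric quantity $\mathfrak S_T(\mathcal X)$ that we call the hidden Gaussian complexity. For all horizons above a polynomial in $d$ and $\log(1/\delta)$, and all sufficiently small $\delta$, the minimax high-probability regret is
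$$\Theta\Big(\mathfrak S_T(\mathcal X)+\sqrt{dT\log(1/\delta)}\Big),$$
and the minimax expected regret is $\Theta(\mathfrak S_T(\mathcal X))$. All constants are universal. No quantity that characterizes pseudo-regret can play this role: we give an action set with pseudo-regret $O(\sqrt{dT\log d})$ and regret $\Omega(d^{2/3}\sqrt T)$, both against adaptive adversaries.

## 1 Introduction

This paper concerns adversarial linear bandits on a fixed set $\mathcal X\subset\mathbb R^d$ of $K$ actions. In each of $T$ rounds the learner plays an action and sees only its loss. The adversary may react to all earlier rounds. Regret is measured against the action that turns out to be best on the realized losses.

Zimmert and Lattimore [18] guarantee regret $O(\sqrt{dT\log(K/\delta)})$ with probability $1-\delta$. Bacchiocchi, Cesari and Colomboni [2] prove a matching lower bound for $m$-sets. Their adversary withdraws the advantage of an item once the learner has selected it often, so the best action consists of items that the learner overlooked. For $K$-armed bandits this forces regret $\sqrt{KT\log K}$, whereas the pseudo-regret, whose comparator is fixed in advance, is $\Theta(\sqrt{KT})$ [1]. Choosing the comparator last is therefore a resource for the adversary.

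We determine what the adversary can achieve with this resource on an arbitrary action set. The answer is a functional $\mathfrak S_T$ of the convex hull of $\mathcal X$. Its definition involves no feedback, loss sequences or strategies. Table 1 compares it with earlier bounds.

| Work | Action sets | Upper bound | Lower bound |
|---|---|---|---|
| Zimmert and Lattimore [18] | all | $\sqrt{dT\log(K/\delta)}$ | not set by set |
| Bacchiocchi et al. [2] | $m$-sets | $\sqrt{dT\log(K/\delta)}$ | matching |
| **This work** | **all satisfying (1)** | $\mathfrak S_T+\sqrt{dT\log(1/\delta)}$ | **matching** |

*Table 1: High-probability regret against adaptive non-anticipating adversaries, up to universal constants, for large $T$ and small $\delta$.*

We then use the characterization to show that the $\sqrt{\log K}$ gap between regret and pseudo-regret can grow to a polynomial in $d$, on a fixed action set and at long horizons.

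The results are statistical. Our algorithms come from the minimax theorem and are not claimed to be efficient. The horizon threshold is a polynomial of large degree, independent of $K$. The lower bound in probability requires $\delta\le c(d\log T)^{-2}$, which includes $\delta=1/T$.

## 2 Setting and problem formulation

**Preliminary definitions.** Let $d\ge2$, and let $\mathcal X$ be a set of $K$ actions spanning $\mathbb R^d$. Throughout, we assume that some $\iota\in\mathbb R^d$ satisfies
$$\langle x,\iota\rangle=1\qquad\text{for every }x\in\mathcal X.\tag{1}$$
After restricting to the span, this holds for every family of sets of equal size and for the source–sink paths of an acyclic graph. For other sets, appending a coordinate equal to $1$ amounts to allowing affine losses. We use the action-level normalization
$$\mathcal L:=\{\ell:|\langle x,\ell\rangle|\le1\ \ \forall x\in\mathcal X\},\qquad \|v\|_{\mathcal X}:=\max_{\ell\in\mathcal L}\langle v,\ell\rangle .$$
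The convex hull of $\mathcal X$ has diameter at most $2$ in this norm.

**Linear-algebra notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_M^2:=v^\top Mv$. For a distribution $p$ on $\mathcal X$, let $\mu(p):=\mathbb E_p[x]$ and $M(p):=\mathbb E_p[xx^\top]$. We call $p$ a *design* if $M(p)\succ0$.

By the Kiefer–Wolfowitz theorem [8], some design $p^\star$ has $\|x\|^2_{M(p^\star)^{-1}}\le d$ for all $x\in\mathcal X$, with equality on its support. Let $p^\circ$ be the average of $p^\star$ and the uniform distribution. It has full support and satisfies the same bound with $2d$.

**Bandit protocol.** At round $t$, the adversary chooses $\ell_t\in\mathcal L$ as a function of the past actions. The learner draws $X_t\sim p_t$ and observes $Y_t:=\langle X_t,\ell_t\rangle$. Here $p_t$ is the conditional law of the action given the past actions and feedback. Every randomized algorithm can be written in this form. The regret is
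$$R_T:=\max_{x\in\mathcal X}\sum_{t=1}^T\langle X_t-x,\ell_t\rangle ,$$
and the pseudo-regret is $\max_x\mathbb E\sum_t\langle X_t-x,\ell_t\rangle$. Our lower bounds use randomized adversaries. Fixing their randomness gives deterministic ones with the same guarantee.

**Hidden Gaussian complexity.** For a design $p$, a point $\mu$ and a $d\times d$ matrix $B$, define
$$W(p,B):=\|M(p)^{-1/2}B\|_*,\qquad V_\tau(\mu,B):=\inf_{p}\Big\{\tau\|\mu(p)-\mu\|_{\mathcal X}+\sqrt\tau\,W(p,B)\Big\},$$
where the infimum is over designs.

A *scheme of depth $n$* is a random sequence $(s_1,g_1,\dots,s_n,g_n,\xi)$. The *signals* $s_j$ take finitely many values, the *comparator* $\xi$ takes values in $\mathcal X$, and each $g_j\sim\mathcal N(0,I_d)$ is independent of $(s_{\le j},g_{<j})$. We define
$$\mathfrak S_T:=\max_{n\le\lceil d\log T\rceil}\ \sup_{\text{schemes of depth }n}\ \mathbb E\sum_{j=1}^nV_{T/n}\Big(\mathbb E[\xi\mid s_{\le j}],\ \mathbb E[\xi g_j^\top\mid s_{\le j}]\Big).\tag{2}$$

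To read (2), think of $n$ phases of length $\tau=T/n$. A learner using $p$ for one phase estimates the cumulative loss with an error of covariance about $\tau M(p)^{-1}$. The second term of $V_\tau$ measures how well the comparator correlates with such an error. The first charges the learner for moving its mean away from the expected comparator. The conditioning is on the signals only, so the past Gaussians stay *hidden*.

**Conventions.** The letters $c,C$ denote positive universal constants. A quantity is *negligible* if it is at most $(d\log T)^CT^{-c}$. When $T\ge d^{C_0}$ for a large enough universal $C_0$, each of the finitely many negligible quantities below is smaller than any prescribed constant.

## 3 Original contributions

### 3.1 Upper bound

**Theorem (informal version of Theorem 1).** *On every action set, some algorithm has regret $O(\mathfrak S_T+\sqrt{dT\log(1/\delta)})$ with probability at least $1-\delta$.*

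**Challenges and techniques.** By the minimax theorem, the learner may be assumed to know the adversary's randomized strategy. A Bayesian analysis would then track the posterior of the best action. Here, however, the best action depends on the learner's future draws, so its posterior depends on the policy being defined. We resolve this circularity by a fixed point.

The regret then splits into two correlations between the comparator and estimation noise. The learner sees the first noise. Only the adversary sees the second, and this term is absent from pseudo-regret. A barrier argument cuts the horizon into $O(d\log T)$ blocks on which each noise is nearly Gaussian, and these blocks form a scheme. The high-probability bound follows by running the argument conditionally on the failure event.

### 3.2 Lower bound

**Theorem (informal version of Theorem 2).** *On every action set, every algorithm can be forced to incur regret $\Omega(\mathfrak S_T+\sqrt{dT\log(1/\delta)})$ with probability at least $\delta$.*

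**Challenges and techniques.** To realize a scheme, the adversary must leave in the cumulative loss a Gaussian vector that is *independent* of everything the learner has seen. Making it hard to estimate is not enough, because a later signal can turn a weak correlation into certainty.

Our adversary draws a Gaussian vector $Z$. In each round it transmits only the part of $Z$ that the learner has not yet inferred, scaled by the learner's current design. The learner earns nothing on average, while the final residual has been present throughout the phase. The comparator is chosen from this residual. Thus, where [2] removes the bonus of an explored item, we remove the explored component of every direction.

### 3.3 Regret and pseudo-regret

**Theorem (informal version of Theorem 3).** *On some action sets, the minimax regret exceeds the minimax pseudo-regret by a factor $\Omega(d^{1/6}/\sqrt{\log d})$.*

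**Challenges and techniques.** An action has a label and a sequence of words. The geometry forces the adversary to disclose each word of the comparator before it can profit from the next. It profits more while the label is unknown. If the comparator is fixed in advance, a disclosed word lets the learner identify the label from its old data. If the word is chosen from a hidden Gaussian, it does not.

## 4 Related work

Worst-case rates for adversarial linear bandits were developed in [3, 5, 18]. Shamir [16] records as open the problem of characterizing the price of bandit feedback for general domains. He also observes that lower bounds need not pass from a set to its convex hull. The closest work to ours is [2], from which we borrow the bounded feedback $z+u(1-z^2)$. Its algorithm for $m$-sets is efficient, and its lower bound holds at constant $\delta$. The centered Euclidean ball, treated by Mayo [12], violates (1) and is not covered here.

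For general adversarial decision problems, Foster et al. [6] give upper and lower bounds through the decision-estimation coefficient. A term $\log K$ enters only their upper bound. Gaussian widths under an optimal design bound stochastic regret [17]. Maiti, Xu and Jamieson [11] show that they characterize non-adaptive best-arm identification. Their lower bound uses a Gaussian prior whose covariance is proportional to the inverse of a fixed design, and they prove a universal $d\log(1/\delta)$ term for that problem. Jin [7] separates adaptive from oblivious choices of *changing* action sets.

Definition (2) is modelled on the sequential complexities of full-information learning [13]. The passage to Bayesian adversaries follows [4, 9]. Appendix D uses the information-ratio method of Russo and Van Roy [14]. Transmitting the receiver's current estimation error is the idea of Schalkwijk–Kailath coding [15].

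## 5 The minimax regret of an arbitrary action set

### 5.1 Basic properties of the complexity

The next two statements are proved in Appendix A.

**Lemma 1.** *Let $p$ and $q$ be designs.*

*(a) $W(p,B)=\max\{\operatorname{tr}(A^\top B):A^\top M(p)A\preceq I\}$, and some maximizer has $AA^\top=M(p)^{-1}$. Hence $M(q)\succeq aM(p)$ implies $W(q,B)\le W(p,B)/\sqrt a$.*

*(b) For random vectors $u,v$, we have $W(p,\mathbb E[uv^\top])^2\le\mathbb E\|u\|^2_{M(p)^{-1}}\,\mathbb E\|v\|^2$.*

*(c) $W(\cdot,B)$ is convex. If $f$ is convex and continuous on a compact convex set $\mathcal P$ of designs, then for any $B_1,\dots,B_k$ there are orthogonal matrices $O_i$ with*
$$\min_{\mathcal P}\Big\{f(p)+\sum_iW(p,B_i)\Big\}=\min_{\mathcal P}\Big\{f(p)+W\Big(p,\sum_iB_iO_i\Big)\Big\}.$$

*(d) Suppose $LB=\beta\Pi$, where $\beta>0$, $L,\Pi\in\mathbb R^{k\times d}$ and $\Pi\Pi^\top=I$. Then $W(p,B)\ge\beta k^{3/2}(\mathbb E_p\|Lx\|^2)^{-1/2}$.*

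**Proposition 1.** *The complexity $\mathfrak S_T$ depends only on the convex hull of $\mathcal X$, and*
$$\sqrt{(d-1)T/(2\pi)}\le\mathfrak S_T\le\sqrt{2dT\log K}.$$
*For $m$-sets with $m\le d/2$, we have $\mathfrak S_T\ge c\sqrt{dT\log K}$.*

### 5.2 High-probability regret

**Theorem 1.** *There are universal constants $C,C_0$ with the following property. Let $T\ge d^{C_0}$ and $\delta\in(0,1)$. Some algorithm guarantees, against every adaptive non-anticipating adversary and with probability at least $1-\delta$,*
$$R_T\le C\Big(\mathfrak S_T+\sqrt{dT\log(1/\delta)}\Big).$$
*Some algorithm guarantees $\mathbb E[R_T]\le C\mathfrak S_T$.*

The proof is in Appendix B.

### 5.3 Matching lower bound

**Theorem 2.** *There are universal constants $c,C_0$ with the following property. Let $T\ge d^{C_0}$ and fix a randomized algorithm. Some adaptive non-anticipating adversary forces $\mathbb E[R_T]\ge c\mathfrak S_T$. If $\delta\le c(d\log T)^{-2}$ and $T\ge36d\log(1/\delta)$, some such adversary forces*
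$$\mathbb P\Big(R_T\ge c\big(\mathfrak S_T+\sqrt{dT\log(1/\delta)}\big)\Big)\ge\delta .$$

The proof is in Appendix C. With Proposition 1, the two theorems recover the rate of [2] for $m$-sets. They also give a statement that does not mention $\mathfrak S_T$.

**Corollary 1.** *Let $T\ge d^{C_0}$, and suppose that some algorithm on $\mathcal X$ has $\mathbb E[R_T]\le r$ against all adaptive non-anticipating adversaries. Then, for every $\delta\in(0,1)$ and every finite action set with the same convex hull, some algorithm has $R_T\le C(r+\sqrt{dT\log(1/\delta)})$ with probability at least $1-\delta$.*

*Proof.* Theorem 2 gives $\mathfrak S_T\le r/c$. Apply Proposition 1 and Theorem 1. ∎

### 5.4 A polynomial gap from pseudo-regret

**Theorem 3.** *For every $m\ge2$ there is an action set satisfying (1), of dimension $d\in[m^3,4m^3]$, with the following properties against adaptive non-anticipating adversaries. For every $T$, some algorithm has pseudo-regret at most $C\sqrt{dT\log d}$. For every $T\ge d^{C_0}$, every algorithm can be forced to have $\mathbb E[R_T]\ge c\,d^{2/3}\sqrt T$.*

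The proof is in Appendix D.

---

# Appendix

## A Proofs from Section 5.1

**Proof of Lemma 1.** Part (a) is the duality between the nuclear and operator norms, whose maximum is attained at an orthogonal matrix. Part (b) follows from the triangle and Cauchy–Schwarz inequalities.

For (c), fix a design $q$. Choose orthogonal $O_i$ with $C_i:=M(q)^{-1/2}B_iO_i\succeq0$, and put $H_p:=M(q)^{-1/2}M(p)M(q)^{-1/2}$. Then $W(p,B_i)=\|H_p^{-1/2}C_i\|_*$. For $D\succeq0$ and $H\succ0$,
$$\operatorname{tr}D-\tfrac12\operatorname{tr}(D(H-I))\le\|H^{-1/2}D\|_*\le\tfrac12\operatorname{tr}D+\tfrac12\operatorname{tr}(H^{-1}D).\tag{3}$$
The left inequality uses $\|\cdot\|_*\ge\operatorname{tr}$ and $s^{-1/2}\ge1-(s-1)/2$. The right one factors the matrix as $H^{-1/2}D^{1/2}\cdot D^{1/2}$. The left side is affine in $p$ and tight at $q$, which proves convexity.

Now let $q$ minimize the first objective in (c), and put $D:=\sum_iC_i$. Apply the right side of (3) at $q+s(p-q)$ and let $s\downarrow0$. This gives
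$$f(p)-f(q)\ge\tfrac12\operatorname{tr}(D(H_p-I))\qquad\text{for all }p\in\mathcal P.$$
By the left side of (3), the second objective is at least $f(q)+\operatorname{tr}D$. Both objectives take this value at $q$.

For (d), let $S:=LM(p)L^\top$ and take $A:=L^\top S^{-1/2}\Pi$ in (a). Then $W(p,B)\ge\beta\operatorname{tr}S^{-1/2}\ge\beta k(\operatorname{tr}S/k)^{-1/2}$. ∎

We will use the following coordinates twice. Let $k:=d-1$ and $y(x):=M(p^\star)^{-1/2}(x-\mu(p^\star))$. By (1), $y$ is linear on $\mathcal X$ and $M(p^\star)^{-1}\mu(p^\star)=\iota$. So $y(x)$ is orthogonal to the unit vector $M(p^\star)^{-1/2}\mu(p^\star)$, and we may view it in $\mathbb R^k$. Then
$$\mathbb E_{p^\star}y=0,\qquad\mathbb E_{p^\star}yy^\top=I_k,\qquad\|y(x)\|^2\le k,\tag{4}$$
with equality in the last bound on the support of $p^\star$.

**Proof of Proposition 1.** Replace each action by an independently drawn vertex of the convex hull with the same mean. Applied to $\xi$, this preserves the conditional expectations in (2). Applied to a design, it preserves $\mu(p)$ and increases $M(p)$. Hence $\mathcal X$ and its vertex set have the same complexity.

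For the lower bound, take depth one, and let $\Pi$ select the first $k$ coordinates. Draw $x,x'\sim p^\star$ independently. Let $\xi:=x$ if $\langle y(x),\Pi g\rangle>0$, and $\xi:=x'$ otherwise. By (4), $\mathbb E[y(\xi)g^\top]=\Pi/\sqrt{2\pi k}$. Lemma 1(d) gives $W\ge\sqrt{k/(2\pi)}$ for every design.

For the upper bound, let $p$ approach the law of $\xi$ given $s_{\le j}$ by mixing it with a vanishing amount of $p^\circ$. Apply Lemma 1(b) with $u=\xi$ and $v=\mathbb E[g_j\mid\xi,s_{\le j}]$. The divergence of a law from $\mathcal N(0,I)$ is at least half the squared norm of its mean. So the $j$-th term of (2) has expectation at most $\sqrt{2d(T/n)\,I(\xi;g_j\mid s_{\le j})}$, where $I$ is mutual information. By the independence of $g_j$,
$$\sum_jI(\xi;g_j\mid s_{\le j})\le\sum_jI(\xi;g_j\mid s_{\le j},g_{<j})\le\log K,$$
and Cauchy–Schwarz concludes.

For $m$-sets, let $\xi$ select the $m$ largest coordinates of $g$. By symmetry, $\mathbb E[\xi g^\top]$ is $\beta$ times the projection onto $\mathbf 1^\perp$. Taking one maximum from each of $m$ disjoint blocks shows that $\beta k=\mathbb E\langle\xi,g\rangle\ge cm\sqrt{\log(d/m)}$. Apply Lemma 1(d) with the rows of $L=\Pi$ forming an orthonormal basis of $\mathbf 1^\perp$. Since $\|Lx\|^2\le m$, we get $W\ge c\sqrt{dm\log(d/m)}$. ∎

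## B Proof of the upper bound

### B.1 From martingales to schemes

**Lemma 2.** *Let $m_1,\dots,m_\tau$ be martingale differences in $\mathbb R^d$ with conditional covariance $I$ and $\mathbb E\|m_i\|^3\le\beta$. Then $S:=\tau^{-1/2}\sum_im_i$ can be coupled with $g\sim\mathcal N(0,I)$ so that $\mathbb E\|S-g\|^2\le Cd(\beta/\sqrt\tau)^{1/6}$.*

*Proof.* Put $\epsilon:=(\beta/\sqrt\tau)^{1/3}$. For a $1$-Lipschitz $f$, the function $f_\epsilon(x):=\mathbb Ef(x+\epsilon g)$ is within $\epsilon\sqrt d$ of $f$. Its third directional derivatives are at most $C/\epsilon^2$.

Replace the $m_i$ by independent standard Gaussians, starting from the last. The first two Taylor terms agree, and $\mathbb E\|g\|^3\le Cd^{3/2}\le C\beta$. Hence $|\mathbb Ef_\epsilon(S)-\mathbb Ef_\epsilon(g)|\le C\epsilon$. By Kantorovich duality, some coupling has $\mathbb E\|\Delta\|\le C\epsilon\sqrt d$, where $\Delta:=S-g$. Since $\mathbb E\|S\|^2=\mathbb E\|g\|^2=d$,
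$$\mathbb E\|\Delta\|^2=-2\mathbb E\langle g,\Delta\rangle\le2(\mathbb E\|\Delta\|)^{1/2}\big(\mathbb E[\|g\|^2\|\Delta\|]\big)^{1/2}\le Cd\sqrt\epsilon.\qquad∎$$

**Lemma 3.** *Let $T\ge d^{C_0}$. On a finite probability space, let $\mathcal F_t\subseteq\mathcal K_t$ be filtrations and let $\xi\in\mathcal X$ be random. Let $(w_t)$ be martingale differences for $(\mathcal K_t)$, with conditional covariance at most $I$ and $\|w_t\|\le2\sqrt d\,T^{1/4}$. Put $\mu_t:=\mathbb E[\xi\mid\mathcal F_{t-1}]$ and $B_t:=\mathbb E[\xi w_t^\top\mid\mathcal F_{t-1}]$. Then*
$$\mathbb E\sum_{t=1}^TV_1(\mu_t,B_t)\le C\mathfrak S_T.$$

*Proof.* Let $n:=\lceil d\log T\rceil$, $\tau:=\lceil T/n\rceil$ and $\mathcal C:=\operatorname{conv}\mathcal X$.

**Blocks.** The body $\mathcal C$ has a $d$-self-concordant barrier $F$ [10]. Let $\mu^\circ$ minimize $F$, and put $\tilde\mu_t:=(1-1/T)\mu_t+\mu^\circ/T$. We use three standard facts [19]:

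- $F(\tilde\mu_t)\le F(\mu^\circ)+d\log T$.
- The unit ball of the local norm around a relative interior point $x$ lies in $\mathcal C$.
- The Bregman divergence of $F$ at local distance $r$ from $x$ is at least $r-\log(1+r)$.

Let $t_1:=1$. Let $t_{j+1}$ be the first $t>t_j$ such that $t=t_j+\tau$, or $t=T+1$, or $2\tilde\mu_t-\tilde\mu_{t_j}\notin\mathcal C$. Block $j$ is $[t_j,t_{j+1})$, and blocks after the horizon are empty.

A stop of the third kind has local distance at least $1/2$, and so divergence above $1/11$. Since $\tilde\mu_t$ is a martingale, the expected sum of the divergences is at most $d\log T$. Thus the number $J$ of nonempty blocks satisfies $\mathbb EJ\le13n$.

**One design per block.** Let $s_j$ be the atom of $\mathcal F_{t_j-1}$, and let $\mathbb E_j$ denote expectation given $s_j$. Let $\pi$ be the law of $\xi$ given $s_j$. Put $\pi':=(1-1/T)\pi+p^\circ/T$ and $\mathcal P:=\{q:q\ge\pi'/2\}$.

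For $t$ in block $j$, some distribution $r_t$ has mean $2\tilde\mu_t-\tilde\mu_{t_j}$. For any $q\in\mathcal P$, the design $(q+r_t)/2$ shows that
$$V_1(\mu_t,B_t)\le\sqrt2\big(\|\mu(q)-\mu_{t_j}\|_{\mathcal X}+W(q,B_t)\big)+3/T.$$
The quantity $\mathbb E_j\sum_tW(q,B_t)$ is a finite sum over rounds and atoms. So Lemma 1(c) gives $\mathcal F_{t-1}$-measurable orthogonal matrices $O_t$ with
$$\mathbb E_j\sum_{t\in\text{block }j}V_1(\mu_t,B_t)\le\sqrt2\min_{q\in\mathcal P}\Big\{\tau\|\mu(q)-\mu_{t_j}\|_{\mathcal X}+\sqrt\tau\,W(q,\mathbb E_j[\xi S_j^\top])\Big\}+3,\tag{5}$$
where $S_j:=\tau^{-1/2}\sum_{t\in\text{block }j}O_t^\top w_t$.

**Gaussian replacement.** Extend the sum defining $S_j$ to $\tau$ terms by zeros. To a term with conditional covariance $\Sigma$, add $(I-\Sigma)^{1/2}$ times a fresh standard Gaussian. This leaves $\mathbb E_j[\xi S_j^\top]$ unchanged.

Given an atom of $\mathcal K_{t_j-1}$, Lemma 2 applies with $\beta=Cd^{3/2}T^{1/4}$. Using fresh randomness, we obtain $g_j$ at negligible conditional $L^2$ distance $\omega$ from $S_j$. It is standard Gaussian given $\mathcal K_{t_j-1}$ and all earlier auxiliary randomness. Hence it is independent of $(s_{\le j},g_{<j})$.

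For $q\in\mathcal P$ we have $\mathbb E_j\|\xi\|^2_{M(q)^{-1}}\le4d$. By Lemma 1(b), replacing $S_j$ by $g_j$ changes $W$ by at most $2\sqrt d\,\omega$. Taking $q=(p+\pi')/2$ for an arbitrary design $p$, we bound (5) by
$$2V_\tau\big(\mu_{t_j},\mathbb E_j[\xi g_j^\top]\big)+C(\sqrt{\tau d}\,\omega+1).$$
Summed over the nonempty blocks, the error terms have expectation at most $\sqrt T$.

Finally, group the blocks into consecutive runs of $n$. Conditionally on its first block being nonempty, each run is a scheme of depth $n$. The expected number of such runs is at most $14$, and $V_\tau\le2V_{T/n}$. The total is at most $56\mathfrak S_T+\sqrt T$, and Proposition 1 absorbs the last term. ∎

### B.2 A policy against a known adversary

Fix $\delta\in(0,1]$, put $\gamma:=\sqrt{d\log(e/\delta)/T}$, and assume $\gamma\le1/2$. The learner replaces $Y_t$ by a random sign $\sigma_t$ with mean $Y_t/2$. A *policy* assigns a distribution $p_t\ge\gamma p^\circ$ to each history of actions and signs.

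Fix a finite mixture of deterministic adversaries. An outcome consists of an adversary and a transcript. There are finitely many outcomes, and each has positive probability under every policy. The regret $R_T$ and a best action in hindsight $\xi$ are fixed functions of the outcome.

**Lemma 4.** *Let $T\ge d^{C_0}$, and let $E$ be an event of probability at least $\delta$ under every policy. Then some policy has $\mathbb E[R_T\mid E]\le C(\mathfrak S_T+\gamma T)$.*

*Proof.* **Regret decomposition.** Fix a policy with law $P$, and let $Q:=P(\cdot\mid E)$. Let $\mathcal F_t$ be generated by the first $t$ actions and signs, and let $\mathcal G_t$ also contain the identity of the adversary. Define
$$\mu_t:=\mathbb E_Q[\xi\mid\mathcal F_{t-1}],\qquad\nu_t:=\mathbb E_Q[\xi\mid\mathcal G_{t-1}],\qquad M_t:=M(p_t),\qquad\hat\ell_t:=2\sigma_tM_t^{-1}X_t.$$
On $Q$-null atoms, let $\mu_t$ and $\nu_t$ be arbitrary actions. Let $\pi_t$ be the $Q$-law of $\xi$ given $\mathcal F_{t-1}$. Note that $|\langle x,\hat\ell_t\rangle|\le4d/\gamma$ for all $x\in\mathcal X$.

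Since $\ell_t$ is $\mathcal G_{t-1}$-measurable, $\mathbb E_QR_T=\mathbb E_Q\sum_t\langle X_t-\nu_t,\ell_t\rangle$. Therefore
$$\mathbb E_QR_T=\mathbb E_Q\sum_t\Big[D_t+\langle\mu(p_t)-\mu_t,\ell_t\rangle+\langle\mu_t-\xi,\hat\ell_t\rangle+\langle\xi-\nu_t,\hat\ell_t\rangle\Big],\tag{6}$$
where $D_t:=\langle X_t-\mu(p_t),\ell_t\rangle+\langle\mu_t-\nu_t,\ell_t-\hat\ell_t\rangle$.

**The first term.** Under $P$, the $D_t$ are martingale differences for $(\mathcal G_t)$. They are bounded by $1/\lambda:=10d/\gamma$, and their conditional variances are at most $v_t:=2+8\|\mu_t-\nu_t\|^2_{M_t^{-1}}$. Thus $\exp(\lambda\sum_tD_t-\lambda^2\sum_tv_t)$ has $P$-mean at most $1$, and $Q$-mean at most $1/\delta$. Jensen's inequality gives
$$\mathbb E_Q\sum_tD_t\le11\gamma T+8\lambda\,\mathbb E_Q\sum_t\operatorname{tr}\big(M_t^{-1}M(\pi_t)\big).$$

**The last two terms.** Let $\mathcal K$ be $\mathcal F$ or $\mathcal G$, and let $q_t$ be the $Q$-law of $X_t$ given $\mathcal K_{t-1}$. Put
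$$\chi_t:=\min\Big\{1,\frac{2p_t(X_t)}{q_t(X_t)}\Big\},\qquad w_t:=\tfrac13M_t^{1/2}\big(\chi_t\hat\ell_t-\mathbb E_Q[\chi_t\hat\ell_t\mid\mathcal K_{t-1}]\big),$$
and $B_t^{\mathcal K}:=\mathbb E_Q[\xi w_t^\top\mid\mathcal F_{t-1}]$. Since $q_t\chi_t\le2p_t$ and $\gamma\ge T^{-1/2}$, these $w_t$ satisfy the hypotheses of Lemma 3 under $Q$.

The inequality $(s-2)_+\le s\log s-s+1$ and the chain rule give
$$\mathbb E_Q\sum_t(1-\chi_t)\le\mathbb E_Q\sum_t\mathrm{KL}(q_t\|p_t)\le\mathrm{KL}(Q\|P)\le\log(1/\delta).$$
So inserting $\chi_t$ in the corresponding term of (6) costs at most $(8d/\gamma)\log(1/\delta)\le8\gamma T$ in total. The resulting term has expectation $\pm3\,\mathbb E_Q\operatorname{tr}(M_t^{-1/2}B_t^{\mathcal K})$, which is at most $3\,\mathbb E_QW(p_t,B_t^{\mathcal K})$.

Altogether, $\mathbb E_QR_T\le27\gamma T+\mathbb E_Q\sum_t\Phi_t(p_t)$, where
$$\Phi_t(p):=\|\mu(p)-\mu_t\|_{\mathcal X}+3W(p,B_t^{\mathcal F})+3W(p,B_t^{\mathcal G})+8\lambda\operatorname{tr}\big(M(p)^{-1}M(\pi_t)\big).$$

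**The fixed point.** The support of $Q$ is $E$ for every policy. At each history compatible with $E$, the coefficients of $\Phi_t$ are therefore continuous functions of the policy. Also, $\Phi_t$ is convex and continuous on $\{p\ge\gamma p^\circ\}$.

Map each policy to the set of policies that minimize its functions $\Phi_t$ at all these histories. This map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At the fixed point, compare $p_t$ with $\gamma p^\circ+\frac{1-\gamma}3(p'+p''+\pi_t)$, for arbitrary designs $p',p''$. Lemma 1(a) gives
$$\Phi_t(p_t)\le8V_1(\mu_t,B_t^{\mathcal F})+8V_1(\mu_t,B_t^{\mathcal G})+7\gamma.$$
Two applications of Lemma 3 finish the proof. ∎

### B.3 Proof of Theorem 1

If $\gamma>1/2$, then $R_T\le2T\le4\gamma T$. Otherwise, let $r$ be the bound of Lemma 4. A learner that uses only the signs has finitely many pure strategies. The minimax theorem therefore applies, with finite mixtures of adversaries.

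Suppose that no algorithm guarantees $\mathbb P(R_T>r)\le\delta$. Then some finite mixture makes $E:=\{R_T>r\}$ have probability above $\delta$ under every policy. Lemma 4 gives a policy with $\mathbb E[R_T\mid R_T>r]\le r$, which is impossible.

For the expectation, apply the minimax theorem to $\mathbb E[R_T]$, and use Lemma 4 with $\delta=1$ and the sure event. In both cases Proposition 1 absorbs the term $\sqrt{dT}$. ∎

## C Proof of the matching lower bound

### C.1 A preliminary lemma

Bounded feedback can imitate a Gaussian shift up to a fourth-order error.

**Lemma 5.** *Let $N\sim\mathcal N(0,1)$, $z:=\tanh N$ and $|u|\le1/4$. Then $z+u(1-z^2)=\tanh o$ for a real random variable $o$, and $\mathrm{KL}(\operatorname{law}(o)\,\|\,\mathcal N(u,1))\le4u^4$.*

*Proof.* Factoring $1\pm(z+u(1-z^2))$ gives $o=N+u+h(N)$, where
$$h(N)=\tfrac12\log\frac{1+u(1-z)}{1-u(1+z)}-u,\qquad h'(N)=\frac{u^2(1-z^2)}{(1+u(1-z))(1-u(1+z))}.$$
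Thus $|h|\le2u^2$ and $0\le h'\le2u^2$. A change of variables and the identity $\mathbb E[Nh(N)]=\mathbb E[h'(N)]$ show that the divergence equals $\mathbb E[h^2/2+h'-\log(1+h')]\le4u^4$. ∎

### C.2 An $\Omega(\mathfrak S_T)$ lower bound

**Proposition 2.** *Let $T\ge d^{C_0}$. For every algorithm, there are a randomized adversary and a random action $\xi$ such that $R:=\sum_t\langle X_t-\xi,\ell_t\rangle\le R_T$ satisfies*
$$\mathbb E[R]\ge\mathfrak S_T/32-2\sqrt T,\qquad\mathbb E[(R_+)^2]\le Cd^3T\log^2T.$$

*Proof.* Fix a scheme of depth $n$ that attains half of (2). Use $n$ phases of length $\tau:=\lfloor T/n\rfloor$, followed by zero losses.

**Running the scheme.** Before phase $j$, the adversary draws $s_j$ from its conditional law in the scheme given $(s_{<j},g_{<j})$. After the last phase it draws $\xi$ in the same way. Let $\mathcal I_j$ consist of $s_{\le j}$ and the learner's history before phase $j$.

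Phase $j$ will produce a private vector $Z$, the learner's history $H$ during the phase, and $g_j$. It will have two properties:

1. The law of $(Z,H,g_j)$ given the entire past depends only on $\mathcal I_j$.
2. Given $(\mathcal I_j,H)$, the vector $g_j$ is standard Gaussian.

It follows that $(s,g,\xi)$ has the law of the scheme. By induction, the learner's history before phase $j$ is independent of $g_{<j}$ given $s_{\le j}$. Indeed, the two properties then make the history through phase $j$ independent of $(g_{\le j},s_{j+1})$ given $s_{\le j}$.

Consequently, the law of $\xi$ given $(\mathcal I_j,Z,H,g_j)$ is its law in the scheme given $(s_{\le j},g_j)$. In particular,
$$\text{given }(\mathcal I_j,H),\text{ the pair }(\xi,g_j)\text{ has its law in the scheme given }s_{\le j}.\tag{7}$$

Now fix a phase, condition on $\mathcal I_j$, and number its rounds $1,\dots,\tau$. Write $\pi$ for the conditional law of $\xi$, and put $\mu:=\mu(\pi)$, $B:=\mathbb E[\xi g_j^\top]$ and $V:=V_\tau(\mu,B)$.

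**Instances.** Let $\gamma:=T^{-1/2}$. For a distribution $p$, define
$$\bar p:=\tfrac12p+\tfrac12\big((1-\gamma)\pi+\gamma p^\circ\big).$$
By Lemma 1(b), $W(\bar p,B)\le2d$. By convexity and the minimax theorem, some $b\in\mathcal L$ satisfies $\tau\langle\mu(q)-\mu,b\rangle+\sqrt\tau\,W(q,B)\ge V$ for all designs $q$. Hence, for every $p$,
$$\tfrac\tau2\langle\mu(p)-\mu,b\rangle+\sqrt\tau\,W(\bar p,B)\ge V-\gamma\tau.\tag{8}$$
Taking $p=\pi$, and then $p$ a point mass, gives
$$V\le3d\sqrt\tau,\qquad\tau\langle\mu-x,b\rangle\le6d\sqrt\tau\quad(x\in\mathcal X).\tag{9}$$

At round $t$, let $\alpha_t$ be the largest number in $[0,1]$ with $\frac\tau2\alpha_t\langle\mu(p_t)-\mu,b\rangle\le V$. Then (8) holds at $p_t$ with $\alpha_tb$ in place of $b$.

Let $A_t$ be the maximizer in Lemma 1(a) for $(\bar p_t,B)$, with $A_tA_t^\top=M(\bar p_t)^{-1}$. Then
$$A_t^\top M(p_t)A_t\preceq2I,\qquad\mathbb E_\pi\|A_t^\top x\|^2\le4d,\qquad\max_x\|A_t^\top x\|^2\le4d/\gamma.\tag{10}$$

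Draw $Z\sim\mathcal N(0,I_d)$ at the start of the phase. Choose $\rho=C\sqrt{d\log T}$ so that $\mathbb P(\|Z\|>\rho)\le T^{-4}$. With $\hat Z_t$ defined below, put
$$\tilde v_t:=\tau^{-1/2}A_t(Z-\hat Z_t),\qquad v_t:=\tilde v_t\,\mathbf 1\{\|Z-\hat Z_t\|\le\rho\}.$$
By (10), $|\langle x,v_t\rangle|\le\eta:=\rho\sqrt{4d/(\gamma\tau)}$ for all $x$, and $\eta$ is negligible.

Let $z_t:=\tanh N_t$ with fresh $N_t\sim\mathcal N(0,1)$. Put $\kappa:=\mathbb E[1-z_t^2]\ge\mathbb Ee^{-N_t^2}>1/2$. The loss is
$$\ell_t:=\frac\kappa8\alpha_tb-\frac12\big(z_t\iota+(1-z_t^2)v_t\big).$$
By Lemma 5, $\ell_t\in\mathcal L$, and the feedback has the form
$$Y_t=\tfrac\kappa8\alpha_t\langle X_t,b\rangle-\tfrac12\tanh o_t.\tag{11}$$
So the history determines $o_t$. To complete the definition, set
$$a_t:=\frac{A_t^\top X_t}{\sqrt\tau},\qquad\Gamma_t:=I+\sum_{i<t}a_ia_i^\top,\qquad\hat Z_t:=\Gamma_t^{-1}\sum_{i<t}a_i\big(o_i+\langle a_i,\hat Z_i\rangle\big).$$

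**Comparing with Gaussian feedback.** Let $P$ be the law of $(Z,H)$. Let $\tilde P$ be the law obtained when instead $o_t=\langle X_t,\tilde v_t\rangle+N_t$ in (11). Under $\tilde P$, the law of $Z$ given the history before round $t$ is $\mathcal N(\hat Z_t,\Gamma_t^{-1})$. Some truncation therefore occurs with probability at most $T^{-3}$.

Consider also the intermediate law in which $o_t=\langle X_t,v_t\rangle+N_t$. It is within $T^{-3}$ of $\tilde P$ in total variation. By Lemma 5, the chain rule and (10), the divergence of $P$ from it is at most
$$4\sum_t\mathbb E\langle X_t,v_t\rangle^4\le8\eta^2\rho^2.$$
By Pinsker's inequality, $\varepsilon:=\mathrm{TV}(P,\tilde P)$ is negligible.

**Extracting the hidden Gaussian.** Let $\bar A:=\tau^{-1}\sum_tA_t$ and $\Gamma:=\Gamma_{\tau+1}$. Choose an orthogonal matrix $U$, as a function of $H$, with
$$\operatorname{tr}(B^\top\bar A\Gamma^{-1/2}U^\top)=\|B^\top\bar A\Gamma^{-1/2}\|_*.$$
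Put $g':=U\Gamma^{1/2}(Z-\hat Z_{\tau+1})$. Under $\tilde P$, it is standard Gaussian and independent of $H$.

Under $P$, the law of $g'$ given $H$ is thus at average total variation at most $2\varepsilon$ from $\mathcal N(0,I)$. Define $g_j$ by maximally coupling these two laws, given $H$. Then properties 1 and 2 hold exactly, and $P(g_j\ne g')\le2\varepsilon$.

Under $\tilde P$, set $g_j:=g'$ and draw $\xi$ from the scheme given $(s_{\le j},g_j)$. The two laws of $(Z,H,g_j,\xi)$ are within $3\varepsilon$ of each other, and both satisfy (7).

**The comparator's gain.** Let $G:=\sum_t\langle\xi-X_t,v_t\rangle$. By (7) and (10), its $L^2$ norm is at most $4\rho\sqrt{d\tau}$ under both laws. Its two expectations therefore differ by a negligible multiple of $\sqrt\tau$. Under $\tilde P$, replacing $v_t$ by $\tilde v_t$ has an effect of the same kind.

Under $\tilde P$, we have $\mathbb E\langle X_t,\tilde v_t\rangle=0$, because $Z-\hat Z_t$ is conditionally centered. Also $\mathbb E\langle\xi,A_t(\hat Z_{\tau+1}-\hat Z_t)\rangle=0$, because $\mathbb E[\xi\mid H]=\mu$ and $\hat Z_t$ is a martingale. Hence
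$$\mathbb E_{\tilde P}\sum_t\langle\xi-X_t,\tilde v_t\rangle=\sqrt\tau\,\mathbb E_{\tilde P}\langle\xi,\bar A\Gamma^{-1/2}U^\top g_j\rangle=\sqrt\tau\,\mathbb E_{\tilde P}\|B^\top\bar A\Gamma^{-1/2}\|_*.$$

By (10), the conditional means of the matrices $a_ta_t^\top$ sum to at most $2I$. The sum of their deviations has expected squared Frobenius norm at most $\sum_t\mathbb E\|a_t\|^4\le8d^2/(\gamma\tau)$. So $\Gamma\preceq4I$, except with negligible probability. When $\Gamma\preceq4I$, the nuclear norm above is at least
$$\tfrac12\operatorname{tr}(B^\top\bar A)=\frac1{2\tau}\sum_tW(\bar p_t,B)\in[0,d].$$
Returning to $P$, we obtain, up to a negligible multiple of $\sqrt\tau$,
$$\mathbb E[G]\ge\frac1{2\sqrt\tau}\sum_t\mathbb E\,W(\bar p_t,B).\tag{12}$$

**Putting it all together.** The regret of the phase against $\xi$ is
$$\frac\kappa8\sum_t\alpha_t\langle X_t-\xi,b\rangle+\frac12\sum_t(1-z_t^2)\langle\xi-X_t,v_t\rangle.\tag{13}$$
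By (7), the first sum has expectation $\sum_t\mathbb E[\alpha_t\langle\mu(p_t)-\mu,b\rangle]$.

In the second sum, replace $1-z_t^2$ by $\kappa$. This does not change the expectation of the terms involving $X_t$. For the others, the martingale $m:=\sum_t(1-z_t^2-\kappa)v_t$ satisfies
$$\mathbb E\max_x\langle x,m\rangle^2\le d\,\mathbb E\|m\|^2_{M(p^\star)}\le d\tau\eta^2.$$
By (12) and (8), the expectation of (13) is thus at least $\frac\kappa4(V-\gamma\tau)$, up to a negligible multiple of $\sqrt\tau$. Summing over the phases and using $V_\tau\ge V_{T/n}/2$ proves the first claim.

For the second claim, write $X_t-\xi=(X_t-\mu(p_t))+(\mu(p_t)-\mu)+(\mu-\xi)$ in the first sum of (13). The first part is a martingale of $L^2$ norm at most $\sqrt\tau$. The other two are each at most $6d\sqrt\tau$, by (9) and the choice of $\alpha_t$. The second sum of (13) has $L^2$ norm at most $4\rho\sqrt{d\tau}$. Hence $\|R_+\|_{L^2}\le Cnd\sqrt{\tau\log T}$. ∎

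### C.3 An $\Omega(\sqrt{dT\log(1/\delta)})$ lower bound

**Proposition 3.** *Let $\delta\le2^{-8}$ and $T\ge36d\log(1/\delta)$. For every algorithm, some randomized oblivious adversary ensures $R_T\ge0$ always, and $R_T\ge c\sqrt{dT\log(1/\delta)}$ with probability at least $\delta$.*

*Proof.* We use the following fact from [2, Appendix E.1]. Let $z$ be uniform on $[-1,1]$ and $|u|\le1/16$. Then $\psi_u(z):=z/2+u(1-z^2)$ lies in $[-1/2,1/2]$, and the divergence of the law of $\psi_0(z)$ from that of $\psi_u(z)$ is at most $80u^2$.

Use the coordinates (4), and let $\epsilon:=\frac1{22}\sqrt{\log(1/\delta)/(kT)}$, so that $\epsilon k\le1/16$. Draw $x^\star\sim p^\star$. Give action $x$ the loss $\psi_{-\epsilon\langle y(x),y(x^\star)\rangle}(z_t)$, with independent uniform $z_t$. The regret against $x^\star$ is
$$\epsilon k\sum_t(1-z_t^2)\Delta_t,\qquad\Delta_t:=1-\langle y(X_t),y(x^\star)\rangle/k\in[0,2].$$

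Let $P_1$ be the joint law of $x^\star$ and the history, and let $P_0$ be this law when $\epsilon=0$. Under $P_0$, $x^\star$ is independent of the history, so $\mathbb E\Delta_t=1$. Thus $E:=\{\sum_t\Delta_t\ge T/2\}$ has $P_0(E)\ge1/3$.

By (4) and the chain rule, $\mathrm{KL}(P_0\|P_1)\le80\epsilon^2kT\le\frac16\log(1/\delta)$. Data processing gives
$$\tfrac13\log\frac1{P_1(E)}\le\tfrac16\log\frac1\delta+\log2,$$
so $P_1(E)\ge\sqrt\delta/8\ge2\delta$.

By the Azuma–Hoeffding inequality, $\sum_t(1-z_t^2-\frac23)\Delta_t\ge-T/6$, except with probability $e^{-T/72}\le\delta$. Hence $R_T\ge\epsilon kT/6$ with probability at least $\delta$. ∎

### C.4 Proof of Theorem 2

Suppose first that $\mathfrak S_T\le128\sqrt{dT}$. Then Proposition 3 proves both claims, using $\delta=2^{-8}$ for the expectation.

Otherwise, Proposition 2 gives $\mathbb E[R]\ge\mathfrak S_T/64\ge\sqrt{dT}$, which is the first claim. By Cauchy–Schwarz,
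$$\mathbb P\big(R_T\ge\mathfrak S_T/128\big)\ge\frac{(\mathbb ER)^2}{4\,\mathbb E[(R_+)^2]}\ge\frac c{(d\log T)^2}\ge\delta.$$
For the second claim, use this adversary or that of Proposition 3, whichever gives the larger bound. ∎

## D Proof of Theorem 3

### D.1 The action set

Let $\Lambda:=m^{17}+2m^2$. The coordinates are tuples $(j,i,r,b)$, with a level $j\in[m]$, a register $i\in\{0,\dots,m\}$, a position $r\in[m]$ and a sign $b$. One further *slack* coordinate comes after level $m$. Every action is nonnegative, has total mass $\Lambda$, and has a *label* $i\in[m]$. There are two kinds.

- A *leaf* has words $a_1,\dots,a_m\in\{\pm1\}^m$. It puts mass $1$ on $(j,0,r,a_{j,r})$ and on $(j,i,r,a_{j,r})$ for all $j,r$. The remaining mass goes to its *target*, which is the slack.
- A *probe* of level $j<m$ has words $a_1,\dots,a_j$, a *marked* position $r$, and a *target* coordinate after level $j$. Through level $j$ it is written like a leaf, except that $(j,0,r,+)$ and $(j,0,r,-)$ each receive $1/2$. All remaining mass goes to the target.

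Leaves and probes of level above $j$ *pass* level $j$. These actions and the probes of level $j$ *reach* level $j$. We work in the span of the actions, where (1) holds, $m^3\le d\le4m^3$ and $\log K\le Cm^2$.

### D.2 The regret

Consider the following scheme of depth $m$, and let $\tau:=T/m$. View $m^2$ coordinates of $g_j$ as an $m\times m$ array. Draw a uniform label $i$, and let $a_j$ be the signs of row $i$ of this array. The comparator is the resulting leaf, and $s_j:=a_{j-1}$, with $s_1$ constant. Given the signals, the label is still uniform.

For phase $j$, let $Lx:=(x_{j,i',r,+}-x_{j,i',r,-})_{i',r\in[m]}$. Lemma 1(d) applies with $k=m^2$ and $\beta=\sqrt{2/\pi}/m$. We have $\|Lx\|^2=m$ if $x$ reaches level $j$, and $\|Lx\|\le\Lambda$ otherwise.

The linear function $f(x):=\sum_{l<j}\sum_rx_{l,0,r,-a_{l,r}}$ takes values in $[0,\Lambda]$. It vanishes at $\mu_j:=\mathbb E[\xi\mid s_{\le j}]$, and it is at least $1/2$ on every probe of level below $j$.

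Suppose $\|\mu(p)-\mu_j\|_{\mathcal X}\le m^{3/2}/\sqrt\tau$. Then $p$ gives these probes mass at most $2\Lambda m^{3/2}/\sqrt\tau$. For $\tau\ge4m\Lambda^6$, this yields $\mathbb E_p\|Lx\|^2\le2m$, and so $W\ge m^{3/2}/\sqrt\pi$.

Every term of (2) is therefore at least $m^{3/2}\sqrt{\tau/\pi}$. Hence $\mathfrak S_T\ge m^2\sqrt{T/\pi}$, and Theorem 2 gives the lower bound.

### D.3 The pseudo-regret

As in Appendix B, the learner uses only the signs $\sigma_t$. By the minimax theorem, it suffices to treat a finite prior on pairs consisting of a deterministic adversary and a comparator $\xi$. This time $\xi$ is drawn before play.

Let $\pi_t$, $\mathbb E_t$ and $H_t$ denote the posterior of $\xi$, expectation and entropy before round $t$. For functions $U,U'$ of $\xi$, let $I_t(U\mid U')$ be the posterior mutual information between $U$ and $(X_t,\sigma_t)$, given $U'$. By the chain rule, its expected sum between two stopping times is the expected decrease of $H_t(U\mid U')$. Pinsker's inequality gives
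$$\mathbb E_t\big\|\mathbb E_t[\ell_t\mid U,U']-\mathbb E_t[\ell_t\mid U']\big\|^2_{M(p_t)}\le8I_t(U\mid U').\tag{14}$$

**Live actions.** For each level $j$, label $i$, position $r$ and sign $b$, define two *cells* of actions with label $i$ and $a_{j,r}=b$. The first contains those that pass level $j$. The second contains the probes of level $j$ in which $r$ is unmarked.

Let $\epsilon:=m^{-13}$. Let $D_t$ be the union of the cells whose posterior has fallen below $\epsilon$ by round $t$. Actions outside $D_t$ are *live*. There are at most $4m^3$ cells, so optional stopping gives
$$\mathbb P(\xi\in D_t\text{ for some }t)\le4m^3\epsilon.\tag{15}$$

Let $x$ pass level $j$. We say that $x'$ *opposes* $x$ at $(j,r)$ if their letters $a_{j,r}$ differ and one of the following holds:

- $x'$ passes level $j$;
- $x'$ is a probe of level $j$, with the label of $x$ and with $r$ unmarked.

If a live action opposes $x$, so does a whole cell of posterior mass at least $\epsilon$.

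Fix a round. Let $J_i$ be the first level $j$ such that $j=m$, or no live action of label $i$ passes $j$, or some live action of label $i$ is opposed at level $j$ by a live action. Let $J$ be the first level $j$ such that $j=m$ or two live actions passing $j$ have different words there. Then $J$ is nondecreasing in time, and $J_i\le J$.

The *type* $\theta$ of an action records its label and, for a probe, its level, marked position, marked letter and target. There are at most $Cm^6$ types. The definitions give two facts.

- **(F1)** The words of a live action of label $i$ at levels below $J_i$ are determined by its type.
- **(F2)** If $J_i<m$, every live action of label $i$ that passes $J_i$ is opposed there by a live action. Indeed, one of them is, and any other either shares its word or is opposed by it.

**Decomposing the comparator.** Let $\vartheta:=(\theta(\xi),\xi\mathbf 1\{\xi\in D_t\})$. Suppose that $\xi$ is live, has label $i$ and target $c_0$, and reaches level $J_i$. Define
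$$v:=\sum_{c\text{ after level }J_i}\xi_c(e_c-e_{c_0}),\qquad\zeta_r:=\big(a_{J_i,r}-\mathbb E_t[a_{J_i,r}\mid\vartheta]\big)h_{i,r},$$
where the $e_c$ are the coordinate vectors and $h_{i,r}:=\frac12\sum_{i'\in\{0,i\}}(e_{J_i,i',r,+}-e_{J_i,i',r,-})$. In all other cases, set $v=\zeta_r=0$. By (F1),
$$\xi=\bar\xi+v+\sum_r\zeta_r,\qquad\bar\xi:=\mathbb E_t[\xi-v\mid\vartheta].\tag{16}$$

Let $l_r$ be the $r$-th letter of the last word of $\xi$. Let $u_r:=a_{J,r}$ if $\xi$ passes level $J$, and $u_r:=0$ otherwise. The letter in $\zeta_r$ equals $l_r$ if $\xi$ is a probe of level $J_i$. If $\xi$ passes $J_i$, it equals $u_r$ when $J_i=J$, and is a known constant when $J_i<J$. So $\zeta_r$ is a function of $(\vartheta,l_r,u_r)$.

**The sampling distribution.** The learner plays $p_t:=(\pi_t+\pi'+\pi'')/3$, where $\pi'$ and $\pi''$ have the same mean as $\pi_t$ and are defined next. Write $M:=M(p_t)$.

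To sample from $\pi'$, draw $x\sim\pi_t$, with label $i$. If $x$ is live and reaches $J_i$, redraw the letters of that level independently from their laws given $\vartheta$. Then $\sum_r\mathbb E_t\zeta_r\zeta_r^\top\preceq M(\pi')\preceq3M$.

For $\pi''$ we need one operation. To *cut* $x$ at $(j,r)$ is to replace it by a probe of level $j$, with the same label and first $j$ words, and with $r$ marked. The target is drawn proportionally to the coordinates of $x$ after level $j$. Cutting changes the mean by $-\frac12a_{j,r}(e_{j,0,r,+}-e_{j,0,r,-})$.

Draw $x,x'\sim\pi_t$ independently. Suppose that $x$ is live with label $i$, that $J_i<m$, and that $x'$ opposes $x$ at $(J_i,r)$, where $r$ is the first such position. Then modify the pair as follows.

- If $x'$ passes $J_i$, cut both actions at $(J_i,r)$.
- Otherwise, exchange their letters at $(J_i,r)$ with probability $1/2$, and then cut $x$ there.

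Both modifications preserve the expected sum of the pair. Let $\pi''$ be the law of a uniformly chosen member of the final pair.

For any vector $\ell$, the random target of a cut of $x$ contributes the variance
$$\sum_{c<c'}x_cx_{c'}(\ell_c-\ell_{c'})^2\ge m^{17}\sum_cx_c(\ell_c-\ell_{c_0})^2\ge\tfrac12m^{15}\langle v(x),\ell\rangle^2,$$
where the sums run over the coordinates after level $J_i$. By (F2), an action with $v\neq0$ is cut with probability at least $\epsilon$. Therefore $\mathbb E_tvv^\top\preceq12m^{-2}M$, and consequently $\mathbb E_t\bar\xi\bar\xi^\top\preceq12M$.

**One round.** Since $\mu(p_t)=\mu(\pi_t)$, the expected regret of round $t$ is $\rho_t:=-\mathbb E_t\langle\xi,\ell_t-\mathbb E_t\ell_t\rangle$. Insert (16), and split the term of $\zeta_r$ as
$$\mathbb E_t\big\langle\zeta_r,\ \mathbb E_t[\ell_t\mid\vartheta,l_r,u_r]-\mathbb E_t[\ell_t\mid u_r]\big\rangle+\mathbb E_t\big\langle\mathbb E_t[\zeta_r\mid u_r],\ \mathbb E_t[\ell_t\mid u_r]-\mathbb E_t\ell_t\big\rangle.$$
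If random vectors $f_r$ lie in a common $k$-dimensional subspace and $\sum_r\mathbb Ef_rf_r^\top\preceq aM$, then $\sum_r\mathbb E\|f_r\|^2_{M^+}\le ak$, where $M^+$ is the pseudoinverse. The $\zeta_r$ span at most $m^2$ dimensions, and the $\mathbb E_t[\zeta_r\mid u_r]$ at most $3m$. Cauchy–Schwarz and (14) now give
$$\rho_t^2\le C\Big[m^3I_t(\vartheta)+mI_t(\xi)+m^2\sum_rI_t(\vartheta,l_r\mid u_r)+m\sum_rI_t(u_r)\Big].\tag{17}$$

**Putting it all together.** We first replace $\vartheta$ by $\theta$. The set $D_t$ is constant on each of at most $4m^3+1$ time intervals. At the start of each, $H_t(\xi\mathbf 1\{\xi\in D_t\})\le(2+\log K)\sqrt{\pi_t(D_t)}$. By (15), the replacement changes each expected sum of information terms by at most $Cm^5\sqrt{m^3\epsilon}=C$.

Next, $\mathbb E\sum_tI_t(\theta)\le C\log m$ and $\mathbb E\sum_tI_t(\xi)\le Cm^2$. Since $J$ takes at most $m$ values, $\mathbb E\sum_tI_t(u_r)\le m\log3$.

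It remains to bound the third term of (17) without paying once for each level. Fix $r$, let $U:=(\theta,l_r)$, and consider the time interval on which $J$ has a given value. Let $G$ indicate that $\xi$ passes this level. It is a function of $U$, and also of $u_r$. Hence
$$I_t(U\mid u_r)=I_t(U)+I_t(u_r\mid U)-I_t(u_r)\le I_t(U)+I_t(u_r\mid U)-I_t(u_r\mid G).$$
Since $0\le H_t(u_r\mid U)\le H_t(u_r\mid G)$, the last two terms, summed over a nonempty interval, contribute in expectation at most the value of $H_t(u_r\mid G)$ at its end.

If the interval ends because $J$ increases, all live actions passing that level share one word. This entropy is then at most $2\sqrt{\pi_t(D_t)}$. Only one interval ends at the horizon, and it contributes at most $\log2$. By (15),
$$\mathbb E\sum_tI_t(U\mid u_r)\le H_1(U)+\log2+2m\sqrt{4m^3\epsilon}\le C\log m.$$

Thus (17) gives $\mathbb E\sum_t\rho_t^2\le Cm^3\log m$. By Cauchy–Schwarz, $\mathbb E\sum_t\rho_t\le C\sqrt{dT\log d}$. ∎
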